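\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{times}

\DeclareMathOperator{\OPT}{OPT}
\newcommand{\FP}{\mathrm{FP}}
\newcommand{\IP}{\mathrm{IP}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\ceil}[1]{\lceil #1\rceil}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Work and Size on Many Cores:\\ A Tight $\Theta(\sqrt{\log k})$ Bound for Randomized\\ Management of a Shared Buffer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a push-out buffer of $B$ bytes shared by $C$ cores. A packet has at most $L\le B/2$ bytes, needs at most $k$ processing cycles, and may be restricted to a subset of the cores. The objective is the number of bytes transmitted. For one core, Kogan, L\'opez-Ortiz, Nikolenko, Scalosub and Segal proved competitive ratios linear in $k$ or in $L$. We show that with many cores the optimal randomized competitive ratio, in the worst case over $B$, $L$ and $C$, is $\Theta(\sqrt{\log k})$. When every packet is tied to one core, as in a shared-memory switch, we determine this ratio in all four parameters: it is
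\[
\Theta\Big(1+\min\Big\{\log L,\ \sqrt{\log k},\ \log\Big(1+\frac{CL\log k}{B}\Big)\Big\}\Big).
\]
For arbitrary restrictions we also give deterministic policies with ratio $O(\log k)$ when $B\ge4L$, and with constant ratio when $B\ge 48\,CL\log k$.
\end{abstract}

\section{Introduction}

A network processor spends two resources on a packet. It spends memory according to the packet's length, and it spends cycles according to the features applied to the packet, such as inspection or encryption. Neither demand determines the other. When the buffer overflows, the device must decide whether to keep the packets that carry many bytes or the packets that will leave soon, and it must do so without seeing future traffic.

Kogan, L\'opez-Ortiz, Nikolenko, Scalosub and Segal~\cite{KLNSS} formalized this conflict. They asked how large the buffer in front of a network processor should be, and what policy should manage it. Their model has $C$ cores, but their analysis treats $C=1$. For sufficiently large buffers they proved that preferring the least remaining work is $2L$-competitive and that preferring the longest packet is $(k+3)$-competitive, where $L$ is the largest size and $k$ is the largest processing requirement. They gave no upper bound for the natural compromise, which ranks packets by bytes per cycle. These results describe particular priorities. They do not say how much throughput \emph{every} online policy has to lose.

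Real devices also have many cores, and a packet often cannot use all of them. It may be pinned to the core that holds the state of its flow, need an accelerator, or belong to an output port. The common buffer then couples the cores: a burst at one of them can force out nearly finished packets at all the others. For packets of unit size and unit work, each tied to one port, this is the classical shared-memory switch, where a constant competitive ratio is attainable~\cite{AKM}.

In this paper we determine, up to constant factors, what heterogeneous size and work cost a randomized policy in such a system. A constant ratio is impossible in general. However, the loss is at most of order $\sqrt{\log k}$, whatever the packet sizes and the number of cores, as long as the buffer can hold two packets of maximal size. A buffer of order $CL\log k$ brings it down to a constant.

\section{Our Contributions}

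We use the multi-core model of~\cite{KLNSS} and let each packet name the cores that are eligible to process it. If all cores are always eligible, this is the original model. If exactly one core is eligible for each packet, we say that the cores are \emph{dedicated}. We always allow push-out and assume $B\ge2L$ and $k\ge2$. Logarithms are binary, and we write
\[
\kappa=\floor{\log k}+1,\qquad
R=1+\min\Big\{\log L,\ \sqrt{\log k},\ \log\Big(1+\frac{CL\log k}{B}\Big)\Big\}.
\]

Our main result is a randomized $O(\sqrt{\log k})$-competitive policy for arbitrary eligible sets (Theorem~\ref{t:main}). Its random choices are made once, at the start. It never moves a packet between cores and never resumes an interrupted packet, although the optimum may do both. We complement it with a lower bound of $R/40$ for every randomized policy on dedicated cores (Theorem~\ref{t:lower}). For any value of $B/L$, this bound is $\Omega(\sqrt{\log k})$ once $L$ and $C$ are large enough.

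For dedicated cores the lower bound is tight for all values of the parameters (Theorem~\ref{t:dedicated}). This gives a buffer sizing rule: as $k$ and $L$ grow, a bounded ratio is possible exactly when $B=\Omega(CL\log k)$. A buffer of this order suffices for arbitrary eligible sets as well, even deterministically (Theorem~\ref{t:large}). Finally, there is a deterministic $O(\log k)$-competitive policy whenever $B\ge4L$ (Theorem~\ref{t:det}). Table~\ref{tbl} collects the bounds. We have not optimized constants, and the one in Theorem~\ref{t:main} is large.

\begin{table}[t]\centering\small
\begin{tabular}{|l|l|l|c|c|}\hline
Eligible sets & Buffer & Policies & Lower & Upper\\\hline
arbitrary & $B\ge2L$ & randomized & $\Omega(\sqrt{\log k})$ & $O(\sqrt{\log k})$\\
dedicated & $B\ge2L$ & randomized & $R/40$ & $O(R)$\\
arbitrary & $B\ge4L$ & deterministic & $\Omega(\sqrt{\log k})$ & $O(\log k)$\\
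arbitrary & $B\ge24CL\kappa$ & deterministic & $-$ & $40$\\\hline
\end{tabular}
\caption{Bounds on the optimal competitive ratio. The lower bounds in rows 1 and 3 are for the worst choice of $B$, $L$ and $C$. All other entries hold for every admissible choice.}\label{tbl}
\end{table}

The square root comes from the following tradeoff. Cut time into phases in which the optimum transmits $O(B)$ bytes. If a policy may overrun a phase by a constant factor, it can transmit $\Omega(B)$ bytes of that phase. If it may overrun only by a $2^{-m}$ fraction, for $m$ about $\sqrt{\log k}$, it can still transmit $\Omega(B/m)$ bytes in expectation. This is the technical core of the paper. To deny even the small overrun, the adversary must make the next phase $2^m$ times shorter, and it can do so only about $(\log k)/m$ times in a row. The losses $m$ and $(\log k)/m$ turn out to add rather than multiply.

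\section{Related Work}

Goldwasser~\cite{Gold} surveys competitive buffer management. Heterogeneous processing was introduced by Keslassy et al.~\cite{KKSS}, who showed that shortest remaining processing time (SRPT) with push-out is optimal for unit-size packets on one core. FIFO queues with unit-size packets were studied in~\cite{FIFO,AG}. Variable sizes were added in~\cite{KLNSS}, which is the closest work to ours. We know of no earlier guarantee for many cores when both size and work vary.

A different line of work gives unit-size packets both a processing requirement and an arbitrary value. There, natural priorities have linear lower bounds~\cite{CNDK}, and FIFO buffers have a nearly logarithmic randomized lower bound~\cite{AG}. Cohen and Scalosub~\cite{CS} give randomized policies for the case where packet characteristics are revealed late. In our problem all bytes are worth the same, so a lower bound cannot use differences in value per unit of memory.

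For the shared-memory switch with uniform packets, Longest Queue Drop is $2$-competitive~\cite{AKM}. The bound was improved in~\cite{AEMV} and then, with a repair of that analysis, to $1.683652$~\cite{DN}. Eugster et al.~\cite{EKNS} give a $2$-competitive policy for a variant with unit-size packets and heterogeneous processing. Theorem~\ref{t:lower} shows that no constant is possible when size and work both vary from packet to packet.

We use several known ideas. Nested time scales appear in the lower bounds of Canetti and Irani~\cite{CI} and of Azar and Gilon~\cite{AG} for scheduling with deadlines. Our packets have no deadlines, and the pressure on the buffer has to create them. The choices offered in our lower bound follow the equal-revenue principle from auction theory~\cite{GHKSW}. Kalyanasundaram and Pruhs~\cite{KP} choose at random between algorithms for jobs of small and large laxity. Choosing a size class at random is the classify-and-select method of Awerbuch et al.~\cite{ABFR}. Our two subroutines adapt greedy assignment with free disposal~\cite{FKMMP} and greedy online interval scheduling~\cite{FN}.

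\section{Model Description and Algorithmic Framework}\label{s:model}

There are $C$ cores and one buffer of $B$ bytes. An input is a finite sequence of packets. Packet $p$ has an integer arrival time $a(p)\ge0$, a size $\ell(p)\in\{1,\dots,L\}$, a required work $r(p)\in\{1,\dots,k\}$, and a nonempty set $E(p)$ of eligible cores. All of these are revealed on arrival. The \emph{density} of $p$ is $\rho(p)=\ell(p)/r(p)$, and $\ell(S)$ is the total size of a set $S$. At each integer time $t$ three things happen, in this order.
\begin{enumerate}
\item Every packet that has received all its cycles is transmitted and leaves the buffer.
\item New packets arrive one by one. After each arrival the policy may drop any packets, and it must be left with at most $B$ bytes. Dropped packets are lost.
\item During slot $[t,t+1)$ each core may give one cycle to a stored packet for which it is eligible. No packet uses two cores in the same slot.
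\end{enumerate}
A policy knows $B,L,k,C$, and it may leave cores or memory unused. It is \emph{$\alpha$-competitive} if, on every input fixed in advance, the expected number of bytes it transmits is at least $1/\alpha$ times that of the offline optimum $\OPT$. Our upper bounds need no additive constant, and our lower bound holds even if one is allowed.

Our policies divide time into \emph{phases} and start afresh in each. When discussing a phase, we measure time from its beginning and ignore packets that arrived earlier. We write $F(T)$ for the largest number of bytes that can then be transmitted by time $T$ with an \emph{unlimited} buffer.

\paragraph{Planners.}
A \emph{planner} is a deterministic subroutine with a memory budget $V$, where $2L\le V\le B$. It gives each packet it admits a \emph{due time}, and it transmits the packet by that time unless it drops it. A planner keeps a \emph{horizon} $U$, initially $\infty$, and handles arrivals by Algorithm~\ref{a:horizon}. Drops made in the loop are \emph{overflow drops}. Stored packets always have due times at most $U$, so $U$ never increases.

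\begin{algorithm}
\caption{A planner's response to an arriving packet $p$}\label{a:horizon}
\begin{algorithmic}[1]
\State apply the planner's admission rule to $p$, allowing only due times smaller than $U$
\While{more than $V$ bytes are stored}
\State drop a stored packet with the largest due time $d$, and set $U\gets d$
\EndWhile
\end{algorithmic}
\end{algorithm}

For a planner $A$ and times $x\ge T$, let $A(T,x)$ be the number of bytes that $A$ transmits by time $x$ when it is given only the packets arriving before $T$. This number is known at time $T$. We use two admission rules.

\paragraph{The frame planner $\FP_\delta$, for $0<\delta\le1$.}
Time is cut into consecutive \emph{frames}, starting from $0$. A frame that starts at time $b$ has length $4h$, where
\[
h=h(b)=\min\{k,\floor{\delta b}+1\}.
\]
Packet $p$ \emph{fits} this frame if $b\ge a(p)$ and $h\ge r(p)$. A \emph{bin} is a pair of a core and a frame, and its packets are due at the end of the frame. We list the packets of a bin by non-increasing density and view each packet $p$ as $r(p)$ cycles of value $\rho(p)$. The \emph{score} of the bin is the value of its first $h$ cycles, with missing cycles counted as zero.

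A bin is \emph{willing} to take $p$ if its core is in $E(p)$, its frame ends before $U$, $p$ fits the frame, and inserting $p$ raises the score by at least $\ell(p)/2$. The planner inserts $p$ into an earliest willing bin, and drops the packets of that bin that have no cycle among the first $h$. If no bin is willing, it rejects $p$.

All packets of a bin except the last have total work less than $h$, so the bin holds less than $2h$ work. By default its packets are processed one after another when the frame begins. They could also be processed using only the even slots of the frame, or only the odd slots. Our lemmas hold for these variants too, since they rely only on due times being met.

\paragraph{The interval planner $\IP_{J,v}$.}
Let the \emph{weight} of $p$ be $w(p)=2^{\floor{\log\ell(p)}}$. For an integer $J\ge1$ put
\[
M_J=4J+4\ceil{\log\kappa},
\]
and let $v\in\{0,\dots,M_J-1\}$. The due time $d(p)$ is $a(p)+r(p)$ rounded up to a multiple of $2^{\floor{\log r(p)}-2J}$. The planner rejects $p$ unless $\log w(p)\equiv v\pmod{M_J}$ and $d(p)<U$.

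Each core holds at most one packet, which it processes continuously from its arrival. One packet is \emph{better} than another if it has larger weight, or equal weight and an earlier due time. Any packet is better than no packet. The planner finds a core of $E(p)$ whose current content is worst. If $p$ is better, it takes that core and the previous packet, if any, is dropped. Otherwise $p$ is rejected.

\section{Useful Properties of Phases and Planners}

\begin{lemma}\label{l:opt}
If a phase begins at time $s$, then $\OPT$ transmits at most $F(D-1)+2B$ bytes at times in $(s,s+D]$. Altogether it transmits at most $B+\sup_TF(T)$ bytes after time $s$, and the term $B$ can be omitted if $s=0$.
\end{lemma}
\begin{proof}
Packets that arrive before $s$ and leave after $s$ are in the buffer together. So are the packets transmitted at time $s+D$. The remaining packets are bounded by the definition of $F$.
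\end{proof}

\begin{lemma}\label{l:horizon}
The following hold for both kinds of planner.
\begin{enumerate}
\item[(a)] For each $d$, the overflow drops with due time $d$ have total size at most $2V$.
\item[(b)] If the final horizon is at most $x$, then at least $V/4$ bytes are transmitted by time $x$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) At most $V+L$ bytes are stored just before the first such drop. Afterwards $U\le d$, so no further packet gets due time $d$.

(b) Call a packet \emph{live} if it is stored or has been transmitted. Let $\Phi$ be the total score of all bins (counting transmitted packets) for a frame planner, and the total weight of the live packets for an interval planner. Only overflow drops can decrease $\Phi$. The live packets have total size between $\Phi$ and $2\Phi$. For a bin this holds because fewer than $h$ cycles follow the first $h$, and none is more valuable than those.

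Just after the last overflow drop, more than $V-L\ge V/2$ bytes are stored. Hence $\Phi\ge V/4$ from then on. That drop happens before time $U$, and all packets stored at that moment or later are due by $U$. So all packets that are live at the end are transmitted by $U\le x$.
\end{proof}

The next lemma says that a frame planner competes with any set of packets that leave it enough room.

\begin{lemma}\label{l:frame}
Let $S$ be a set of packets that can be transmitted by time $T$ with an unlimited buffer, and let $x\ge T$ and $\gamma\ge1$. Suppose that, for each $p\in S$, the frames that $p$ fits and that end by $x$ have total length at least $(T-a(p))/\gamma$. Then
\[
\FP_\delta(T,x)\ge\min\Big\{\frac V4,\ \frac{\ell(S)}{2+8\gamma}\Big\}.
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{l:horizon}(b) we may assume that the final horizon exceeds $x$. Call a bin \emph{early} if its frame ends by $x$. Early bins suffer no overflow drops, so their scores never decrease. Let $\Phi\le\FP_\delta(T,x)$ be the sum of their final scores. The packets ever inserted into early bins have total size at most $2\Phi$. Let $S'$ consist of the other packets of $S$.

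Take $p\in S'$ and an early bin on a core of $E(p)$ whose frame $p$ fits. Let $\varphi$ be its score when $p$ arrived. The $r(p)$ least valuable of its first $h$ cycles are worth at most $r(p)\varphi/h$, so inserting $p$ would have gained at least $\ell(p)-r(p)\varphi/h$. The bin was not willing, and therefore $\varphi>h\rho(p)/2$.

Spread the final score of each early bin evenly over its $4h$ slots. Let $\pi_i(t)$ be the amount on slot $t$ of core $i$, and let it be zero outside early bins. Every slot of a bin considered in the previous paragraph has $\pi_i(t)>\rho(p)/8$.

Fix a schedule that transmits $S$ by time $T$. For $\theta>0$, let $n_i(\theta)$ be the number of slots in which it uses core $i$ for packets of $S'$ with density above $\theta$. If $n_i(\theta)>0$ and $p$ is the earliest to arrive among these packets, then
\[
n_i(\theta)\le T-a(p)\le\gamma\,\big|\{t:\pi_i(t)>\theta/8\}\big|.
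\]
Thus $\ell(S')=\sum_i\int_0^\infty n_i(\theta)\,d\theta\le8\gamma\Phi$, and $\ell(S)\le(2+8\gamma)\Phi$.
\end{proof}

\begin{corollary}\label{c:coarse}
For every $T\ge1$,
\[
\FP_1\big(T,\ T+32\min\{T,k\}\big)\ge\min\{V/4,\ F(T)/10\}.
\]
\end{corollary}
\begin{proof}
Let $\sigma=\min\{T,k\}$, and let $p$ be a packet that can be transmitted by time $T$. Then $r(p)\le\sigma$, and $p$ fits every frame that starts at or after $y=\max\{a(p),r(p)-1\}$. We have $y<T$, and frames starting before $T$ have length at most $4\sigma$. So the first frame that $p$ fits starts by $y+4\sigma\le a(p)+5\sigma$.

Let $x$ be the first frame boundary at or after $T+5\sigma$. The frame ending at $x$ starts before $6T$, so its length is at most $24\sigma$ and $x\le T+29\sigma$. Now apply Lemma~\ref{l:frame} with $\gamma=1$.
\end{proof}

\section{Buffer Management with General Buffer Sizes}

We first prove the lower bound, then the matching randomized upper bound, and then the deterministic upper bound.

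\subsection{Lower bound}

\begin{theorem}\label{t:lower}
For $B\ge2L$, every randomized online policy has competitive ratio at least $R/40$, even for dedicated cores. In particular, the ratio is $\Omega(\sqrt{\log k})$ if $L\ge2^{\sqrt{\log k}}$ and $C\ge2^{\sqrt{\log k}}B/L$.
\end{theorem}
\begin{proof}
We may assume $R\ge10$. Let $\mu=\floor{R/10}$. Since $R-1\ge9\mu$,
\begin{equation}\label{e:mu}
L\ge\mu2^\mu,\qquad \log k\ge20\mu^2,\qquad CL\log k\ge40\mu^22^\mu B.
\end{equation}
We construct a random input on which the optimum gains, in expectation, at least $(\mu+1)/4\ge R/40$ times as much as any deterministic policy. Averaging over the random choices of a policy then proves the theorem.

\emph{Parameters.} Let $K=2^\mu$ and $H=4K^2$. Let $\Lambda$ be the largest power of two not exceeding $L/\mu$, so $\Lambda\ge K$. Put
\[
G=\min\Big\{C,\Big\lfloor\frac{B}{\mu\Lambda}\Big\rfloor\Big\},\quad
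\nu=\min\Big\{\frac K2,\Big\lfloor\frac CG\Big\rfloor\Big\},\quad
n=\Big\lfloor\frac{\log k}{5\mu}\Big\rfloor,\quad
\alpha=\frac{\nu G\Lambda}{K}.
\]
We use $\nu\ge1$ disjoint groups of $G\ge1$ cores. We claim that
\begin{equation}\label{e:nalpha}
n\alpha\ge B.
\end{equation}
If $\nu=K/2$ and $G=\floor{B/(\mu\Lambda)}$, then $\alpha\ge B/(4\mu)$, and $n\ge4\mu$ by~\eqref{e:mu}. Otherwise $\nu G\ge C/2$, so $\alpha\ge CL/(4\mu K)$. As $n\ge(\log k)/(10\mu)$, the claim again follows from~\eqref{e:mu}.

\emph{One round.} The input consists of $n$ independent rounds, each beginning when the previous one ends. A round has its own time unit. We measure work in this unit, and time from the start of the round.

Draw $I$ uniformly from $\{1,\dots,K\}$. The round ends at time $\tau=H-I-1$. For $i=1,\dots,\min\{I,\nu\}$, \emph{wave $i$} arrives at time $iK$. It brings $\mu$ packets to each core of group $i$, eligible for that core only. Packet $j\in\{0,\dots,\mu-1\}$ has
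\[
\text{size }\Lambda2^{-j}\qquad\text{and}\qquad\text{work }H-i-2^j-iK.
\]
The work is positive, and $(\nu+1)K\le\tau$. If this packet is processed without a break, it leaves at time $H-i-2^j$. Call it \emph{timely} if $I-i<2^j$. A timely packet can leave by $\tau$. Any other packet cannot leave before $\tau+1$.

\emph{Time units.} The unit of round $e$ is $(H+1)^{n-e}$ slots. All requirements are then at most $(H+1)^n\le2^{5\mu n}\le k$. The rounds after round $e$ together last at most
\[
H\sum_{e'>e}(H+1)^{n-e'}<(H+1)^{n-e}
\]
slots. Let $T^*$ be the end of the last round. On the clock of \emph{every} round, $T^*<\tau+1$.

\emph{The offline gain.} On each core, accept only the largest timely packet of the round, if there is one, and process it at once. For wave $i$ its size is $f(I-i)$, where $f(0)=\Lambda$, $f(y)=\Lambda2^{-j}$ for $2^{j-1}\le y<2^j$ and $1\le j<\mu$, and $f(y)=0$ for $y\ge K/2$. Note that
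\[
\sum_{y\ge0}f(y)=\Lambda(\mu+1)/2.
\]
The packets accepted in a round thus occupy at most $G\Lambda\mu\le B$ bytes, and they all leave by its end. Since $i\le K/2$, the difference $I-i$ takes each value in $\{0,\dots,K/2-1\}$ with probability $1/K$. The expected gain over all rounds is therefore $n\alpha(\mu+1)/2$.

\emph{The online gain.} Fix a deterministic policy, a round, the outcomes of the earlier rounds, and a core of group $i$. At most one of the $\mu$ packets that wave $i$ brings to this core is processed for more than half of $[iK,(i+1)K)$. Any other one leaves no earlier than
\[
H-i-2^j+K/2\ \ge\ H-i\ \ge\ \tau+1.
\]
So only this one packet can be transmitted by $T^*$, and only if it is timely. On the event $I\ge i$, the arrivals before time $(i+1)K$ do not depend on $I$, so neither does the index $j$ of that packet. The expected gain from it by time $T^*$ is at most
\[
\Lambda2^{-j}\cdot\Pr[\,i\le I<i+2^j\,]\le\Lambda/K.
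\]
Summing over cores and rounds, the policy transmits at most $n\alpha$ bytes by $T^*$ in expectation. It transmits at most $B$ bytes later. By~\eqref{e:nalpha} its expected gain is at most $2n\alpha$, as required.

This estimate does not depend on the initial state of the policy. Concatenating independent copies of the input therefore overcomes any additive constant.
\end{proof}

\subsection{Upper bound}

\begin{theorem}\label{t:main}
For $B\ge2L$ and arbitrary eligible sets, there is a randomized $O(\sqrt{\log k})$-competitive policy. The hidden constant does not depend on $B$, $L$ or $C$.
\end{theorem}

In this subsection all planners have budget $V=B$. Put
\[
m=\ceil{\sqrt\kappa},\qquad g(T)=\max\{64,\ceil{2^{-m}T}\}.
\]
Let $\cF$ be the family consisting of
\begin{itemize}
\item the planners $\FP_\delta$ with $\delta=2^{-u}$, for $u=6,\dots,m+7$, and
\item the planners $\IP_{J,v}$, for every power of two $J\le m+2$ and every $0\le v<M_J$.
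\end{itemize}
Since $\kappa\le m^2$, we have $|\cF|=O(m+\log m\log\kappa)=O(m)$. The key lemma is an analogue of Corollary~\ref{c:coarse} with the much smaller overrun $g(T)$, in which $\cF$ takes the place of a single planner.

\begin{lemma}\label{l:fine}
Let $T\ge1$. If $\sum_{A\in\cF}A(T,T+g(T))<B/4$, then $F(T)\le60000\,B$.
\end{lemma}

To prove it, fix $T$, let $x=T+g(T)$, and fix a schedule with unlimited buffer that transmits a set $S$ of $F(T)$ bytes by time $T$. For $p\in S$ define its \emph{window} $W(p)=x-a(p)$ and its \emph{laxity} $\lambda(p)=W(p)-r(p)$. Since $a(p)+r(p)\le T$,
\begin{equation}\label{e:lax}
\lambda(p)\ge g(T)\ge\max\{64,\ 2^{-m}r(p)\}.
\end{equation}
Call $p$ \emph{loose} if $r(p)\le W(p)/256$, and \emph{tight} otherwise. We will assign each packet of $S$ to one planner of $\cF$. Planners are run on the packets arriving before $T$. Under the hypothesis of Lemma~\ref{l:fine}, each of them transmits less than $B/4$ bytes by time $x$, so its final horizon exceeds $x$ by Lemma~\ref{l:horizon}(b).

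\begin{lemma}\label{l:loose}
Under the hypothesis of Lemma~\ref{l:fine}, the loose packets have total size at most $34\sum_{u=6}^{m+7}\FP_{2^{-u}}(T,x)$.
\end{lemma}
\begin{proof}
Assign a loose packet $p$ with window $W$ to the value $\delta=2^{-u}$ for which $W/128<\delta x\le W/64$. Since $1\ge W/x\ge g(T)/x\ge2^{-m-1}$, we have $6\le u\le m+7$.

A frame of $\FP_\delta$ contained in $[x-W/2,x]$ starts at a time $b\ge\max\{a(p),x/2\}$. Hence $h(b)\ge\min\{k,W/256\}\ge r(p)$, and $p$ fits the frame. At most two frames cross the ends of this interval, and each has length at most $4(\delta x+1)$. So the frames inside it have total length at least
\[
W/2-8\delta x-8\ \ge\ W/4,
\]
where we used $W\ge64$. Apply Lemma~\ref{l:frame} with $\gamma=4$ to the packets assigned to each $\delta$.
\end{proof}

For a tight packet $p$, let $Z(p)$ be the set of integers from $\floor{\log\lambda(p)}$ to $\floor{\log W(p)}$. By~\eqref{e:lax}, $W(p)\le2^{m+1}\lambda(p)$, so $1\le|Z(p)|\le m+2$. The \emph{level} of $p$ is the power of two $J$ with $J\le|Z(p)|<2J$. Let $S_{J,v}$ be the set of tight packets of level $J$ with $\log w(p)\equiv v\pmod{M_J}$.

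\begin{lemma}\label{l:tight}
Under the hypothesis of Lemma~\ref{l:fine},
\[
\ell(S_{J,v})\le2050\,\big(5\,\IP_{J,v}(T,x)+28\cdot2^{-M_J/2}B\big).
\]
\end{lemma}
\begin{proof}
Write $M=M_J$ and $Y=\IP_{J,v}(T,x)$.

\emph{Step 1: groups.} For each $p\in S_{J,v}$ choose a multiple $z$ of $J$ in $Z(p)$. Let $P_{z,\omega}$ be the set of packets with choice $z$ and weight $\omega$. Since $\lambda(p)\ge64$ and $W(p)<256k$, we have $6\le z\le\kappa+7$. So at most $\kappa+2\le2\kappa$ values of $z$ occur. From $z\in Z(p)$ and $|Z(p)|\le2J-1$ we get
\[
2^{z-2J+2}\le\lambda(p)<2^{z+1},\qquad 2^z\le W(p)<2^{z+2J-1},\qquad r(p)<2^{2J-1}\lambda(p).
\]
Rounding the due time adds less than $4^{-J}r(p)<\lambda(p)/2$, so $d(p)<x-\lambda(p)/2$. Hence both $a(p)$ and $d(p)$ lie in the interval
\[
Q_z=\big(x-2^{z+2J},\ x-2^{z-2J}\big].
\]
As $z$ ranges over the multiples of $J$, any time belongs to at most four of these intervals.

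\emph{Step 2: a group needs many cores.} Consider the $2^{z+2}$ slots just before $x$, and a packet $p\in P_{z,\omega}$. If $W(p)\ge2^{z+2}$, the fixed schedule processes $p$ in all but at most $\lambda(p)<2^{z+1}$ of these slots. Otherwise these slots contain all its $r(p)>2^z/256$ cycles. In both cases $p$ is processed in at least a $1/1024$ fraction of them. So for every set $X$ of cores,
\begin{equation}\label{e:hall}
\big|\{p\in P_{z,\omega}:E(p)\subseteq X\}\big|\le1024\,|X|.
\end{equation}

\emph{Step 3: charging to chains.} Split the packets admitted by $\IP_{J,v}$ into \emph{chains}. A packet placed on an empty core starts a chain, and a packet that replaces another continues the chain of the latter. The last packet of a chain is either transmitted or lost in an overflow drop.

Fix a nonempty group $P_{z,\omega}$. Call a packet \emph{good} if its weight exceeds $\omega$, or if its weight is $\omega$ and it is due by the right end of $Q_z$. Packets of $P_{z,\omega}$ are good. A good packet is better than any packet that is not good, and it can be replaced only by a good packet. Let $N_{z,\omega}$ be the number of chains that hold a good packet at some moment during the arrivals of some time in $Q_z$. Let $X$ be the set of their cores, so $|X|\le N_{z,\omega}$.

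Consider the arrival of $p\in P_{z,\omega}$, and recall that $d(p)<x<U$. If every core of $E(p)$ holds a good packet, then $E(p)\subseteq X$. Otherwise $p$ is admitted and becomes the first good packet of one of the counted chains. By~\eqref{e:hall},
\begin{equation}\label{e:chains}
|P_{z,\omega}|\le1025\,N_{z,\omega}.
\end{equation}

The last packet $q$ of a counted chain is good. If $w(q)=\omega$, then $q$ is due before $x$, so it is not lost in an overflow drop. It is then transmitted at a time in $Q_z$. If $w(q)>\omega$, then $w(q)\ge2^M\omega$, because the planner admits only one residue class of $\log w$. Let $\Sigma$ be the total weight of the last packets of all chains. Summing the two cases over all groups gives
\begin{equation}\label{e:sum}
\sum_{z,\omega}\omega N_{z,\omega}\le4Y+2\kappa\cdot2^{1-M}\,\Sigma.
\end{equation}

\emph{Step 4: bounding $\Sigma$.} Last packets transmitted by time $x$ contribute at most $Y$. Those still stored at time $x$ contribute at most $B$. The rest are overflow drops. They arrived before $x$ and are due after $x$, since the final horizon exceeds $x$.

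If such a packet has $\floor{\log r}=s$, its due time is a multiple of $2^{s-2J}$ in the interval $(x,\ x+2^{s+1}+2^{s-2J})$. There are at most $3\cdot4^J$ such multiples, and there are $\kappa$ values of $s$. Lemma~\ref{l:horizon}(a) now gives
\[
\Sigma\le Y+B+6\kappa4^JB\le Y+7\kappa4^JB.
\]
By the choice of $M$, we have $4\kappa\le2^M$ and $\kappa^24^J\le2^{M/2}$. So the right side of~\eqref{e:sum} is at most $5Y+28\cdot2^{-M/2}B$. The lemma follows from~\eqref{e:chains} and $\ell(p)<2w(p)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:fine}]
The numbers $M_J$ are distinct multiples of $4$, each at least $8$. Hence $\sum_JM_J2^{-M_J/2}\le\sum_{i\ge2}4i\cdot4^{-i}<1$. Adding the bounds of Lemmas~\ref{l:loose} and~\ref{l:tight} over all planners,
\[
F(T)\le10250\sum_{A\in\cF}A(T,x)+57400\,B\le60000\,B.\qedhere
\]
\end{proof}

\paragraph{The policy.}
The first phase begins at time $0$. In each phase we simulate fresh copies of $\FP_1$ and of all planners in $\cF$ on the packets arriving in the phase. The simulation uses only the parameters of the packets and takes no buffer space. The phase ends at the first time $T\ge64$, on its own clock, at which both
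\begin{equation}\label{e:tests}
\FP_1\big(T,\,T+32\min\{T,k\}\big)\ge\frac B4
\qquad\text{and}\qquad
\sum_{A\in\cF}A\big(T,\,T+g(T)\big)\ge\frac B4.
\end{equation}
It ends after the transmissions of that time, and the arrivals of that time belong to the next phase. The phases depend only on the input.

At the start, the policy chooses a parity uniformly at random. Independently it chooses a planner $A^*$, which is $\FP_1$ with probability $1/2$ and a uniformly random member of $\cF$ otherwise. In each phase of the chosen parity, it acts exactly as the simulated copy of $A^*$. During the following phase it rejects all arrivals and lets that copy continue. When this second phase ends, it empties the buffer.

\begin{proof}[Proof of Theorem~\ref{t:main}]
The input is finite, so there are finitely many completed phases, of lengths $D_1,\dots,D_N$, and then an endless one. Put $D_{N+1}=\infty$.

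Whenever a condition in~\eqref{e:tests} fails, $F(T)\le60000B$ by Corollary~\ref{c:coarse} or Lemma~\ref{l:fine}. By Lemma~\ref{l:opt}, $\OPT$ transmits $O(B)$ bytes in every phase longer than $64$, including the endless one. In a phase of length $64$ it transmits at most $64B$ bytes. So $\OPT=O(B(N+1))$.

If $N=0$, the policy follows $\FP_1$ forever with probability $1/4$. By Corollary~\ref{c:coarse} it then transmits at least $\min\{B/4,\OPT/10\}=\Omega(\OPT)$ bytes. From now on let $N\ge1$, so that $\OPT=O(BN)$.

Say that phase $j\le N$ has
\begin{itemize}
\item type 1 if $D_{j+1}\ge32\min\{D_j,k\}$;
\item type 2 if it does not have type 1 and $D_{j+1}\ge g(D_j)$;
\item type 3 otherwise.
\end{itemize}
Let $N_1,N_2,N_3$ count the phases of each type. After a phase of type 1, the next phase is long enough for the overrun in the first condition of~\eqref{e:tests}. After a phase of type 2, it is long enough for the overrun in the second. The expected gain of the policy is therefore at least
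\begin{equation}\label{e:gain}
\frac{B}{16}\Big(N_1+\frac{N_2}{|\cF|}\Big)=\Omega\Big(\frac Bm\,(mN_1+N_2)\Big).
\end{equation}

To bound $N_3$, use the potential $\psi_j=\log\min\{D_j,\,2^{m+5}k\}\ge0$. For type 1 we have $\psi_{j+1}-\psi_j\le m^2+m+5$, since $\log k\le m^2$. For type 2 we have $D_{j+1}<32D_j$, so $\psi_{j+1}-\psi_j\le5$. For type 3 we have $D_{j+1}<32k$. Also $64\le D_{j+1}<g(D_j)$, which forces $D_{j+1}<2^{-m}D_j$. Together these give $\psi_{j+1}-\psi_j\le-m$.

Since $\psi_{N+1}\ge\psi_1$, summing over $j$ yields
\[
mN_3\le(m^2+m+5)N_1+5N_2.
\]
Thus $N=O(mN_1+N_2)$. By~\eqref{e:gain}, the expected gain is $\Omega(BN/m)=\Omega(\OPT/\sqrt{\log k})$.
\end{proof}

\subsection{Deterministic upper bound for $B\ge4L$}

\begin{theorem}\label{t:det}
For $B\ge4L$ and arbitrary eligible sets, there is a deterministic $O(\log k)$-competitive policy.
\end{theorem}
\begin{proof}
We run at most two copies of $\FP_1$, each with budget $B/2$, one in the even slots and one in the odd slots. The \emph{collector} receives the arrivals of the current phase. The \emph{finisher}, if there is one, is a former collector and receives no arrivals.

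A phase ends at the first $T\ge1$ at which its collector satisfies $\FP_1(T,T+32\min\{T,k\})\ge B/8$. Suppose that phase $j$ has length $D_j$ and ends at absolute time $e_j$. Its collector then has the \emph{promise} $e_j+32\min\{D_j,k\}$. Of this collector and the current finisher, if any, we keep the one with the earlier promise as the finisher and discard the other with its packets. A fresh collector takes the free memory and the free slots. When the promise of the finisher is reached, it has transmitted at least $B/8$ bytes. We then \emph{retire} it, before testing for the end of a phase.

Every completed phase is followed by a retirement. Consider a retirement at time $X$ and the phases that have ended since the previous retirement, or since the start. For each of them $X$ is at most its promise, so
\[
1\le X-e_j\le32\min\{D_j,k\}.
\]
For two consecutive such phases, $X-e_{j-1}=X-e_j+D_j\ge\frac{33}{32}(X-e_j)$. So there are $O(\log k)$ completed phases per retirement.

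By Corollary~\ref{c:coarse} and Lemma~\ref{l:opt}, $\OPT$ transmits at most $4B$ bytes per phase. This proves the bound if some phase is completed. If none is, Corollary~\ref{c:coarse} shows that the collector transmits at least $\OPT/10$ bytes.
\end{proof}

\section{Buffer Management with Large Buffers}

In a large buffer it suffices to rank packets by density. The policy below is a variant of the most-effective-packet priority of~\cite{KLNSS}. It uses rounded initial densities, and it drops the packets that would finish last.

\begin{theorem}\label{t:large}
If all packets have size at most $L_0=B/(24C\kappa)$, then there is a deterministic $40$-competitive policy for arbitrary eligible sets. In particular this holds if $B\ge24CL\kappa$, and hence if $B\ge48CL\log k$.
\end{theorem}
\begin{proof}
Let $\hat\rho(p)=2^{\floor{\log\rho(p)}}$. There are at most $\kappa$ powers of two in $[L_0/k,L_0]$, and every packet satisfies $\ell(p)<2k\hat\rho(p)$. So any packets with pairwise distinct values of $\hat\rho$ have total size at most
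\begin{equation}\label{e:distinct}
(\kappa+4)L_0\le3\kappa L_0=B/(8C).
\end{equation}

\emph{The policy.} In each phase we simulate a system with an unlimited buffer. Each core serves its packets preemptively in order of decreasing $\hat\rho$, breaking ties in order of arrival. The \emph{projected} schedule is the one obtained if nothing more arrives. A new packet goes to an eligible core on which its projected completion time is earliest.

Let $\beta_i(t)$ be the value of $\hat\rho$ in slot $t$ of core $i$ in the projected schedule, or $0$ if the core is idle. The future values on a core form a non-increasing sequence, and an arrival inserts a block into this sequence. Hence an arrival decreases no $\beta_i(t)$ and no projected completion time. Put
\[
\Phi(T)=\sum_i\sum_{t<T}\beta_i(t),
\]
and let $U$ be the least $T$ with $\Phi(T)\ge B/4$, or $\infty$ if there is none. Then $U$ never increases. The phase ends when the clock reaches $U$.

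The real policy stores the unfinished packets whose projected completion time is at most $U$, and processes them when the simulation does. A packet that fails this test never passes it again. The stored packets have total size at most $2(B/4+CL_0)\le B$, so the policy is feasible.

At the end of a phase, the partly processed packets on a core have distinct values of $\hat\rho$. By~\eqref{e:distinct}, the policy has transmitted at least $B/4-B/8=B/8$ bytes in the phase. In the final, endless phase $U=\infty$, and every arriving packet is transmitted.

\emph{The optimum.} Consider a completed phase, let $T=U-1$, and use the final values of $\beta$ and $\Phi$. We claim that $F(T)\le6\Phi(T)+B/4$. Fix a schedule attaining $F(T)$.

Suppose that a packet $p$ was projected, on its arrival, to finish by $T$. It took $r(p)$ slots whose values were at most $\hat\rho(p)/2$, and so it raised $\Phi(T)$ by at least $\ell(p)/4$. Such packets have total size at most $4\Phi(T)$.

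For any other packet $p$ of the schedule and any $i\in E(p)$, fewer than $r(p)$ slots $t\in[a(p),T)$ had $\beta_i(t)<\hat\rho(p)$ when $p$ arrived, and this remains true. Give each cycle of such a packet the value $\rho(p)<2\hat\rho(p)$. The cycles scheduled in slots with $\beta_i(t)\ge\hat\rho(p)$ are worth at most $2\Phi(T)$ in total. Group the remaining cycles by core and by $\hat\rho$. If $p$ is the earliest to arrive among the packets of a group, the group has fewer than $r(p)$ cycles, and so it is worth at most $2\ell(p)$. By~\eqref{e:distinct}, all groups together are worth at most $B/4$. This proves the claim.

As $\Phi(T)<B/4$, Lemma~\ref{l:opt} shows that $\OPT$ transmits at most $4B$ bytes in each completed phase. If there is a completed phase, $\OPT$ may also carry at most $B$ bytes into the endless one. The ratio is thus at most $5B/(B/8)=40$.
\end{proof}

\section{Buffer Management with Dedicated Cores}

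\begin{theorem}\label{t:dedicated}
For dedicated cores and all $C\ge1$, $k\ge2$ and $B\ge2L$, the optimal randomized competitive ratio is $\Theta(R)$, with absolute constants.
\end{theorem}

We need one more policy, for packets of nearly equal size. It relies on Schrage's theorem~\cite{Sch}: on one core with an unlimited buffer, SRPT maximizes the number of packets completed by time $T$, for all $T$ simultaneously.

\begin{lemma}\label{l:equal}
For dedicated cores and sizes in $[\omega,2\omega)$, there is a deterministic $26$-competitive policy.
\end{lemma}
\begin{proof}
Let $n=\floor{B/\min\{2\omega,L\}}\ge B/(4\omega)$. Any $n$ packets fit in the buffer, and it never holds more than $4n$.

In each phase, simulate SRPT on every core with an unlimited buffer, breaking ties in order of arrival. Rank all packets of the phase, finished or not, by projected completion time and then by core index. An arrival does not decrease the projected completion time of any packet. By Schrage's theorem, it also does not decrease the number of completions on any core by any time. So the rank of a packet never decreases.

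The real policy stores the unfinished packets of rank at most $n$ and processes them when the simulation does. The phase ends when $n$ packets have been transmitted.

One slot before the end of a phase, the simulation has completed fewer than $n$ packets. By Schrage's theorem, no schedule completes more of the packets of the phase by then. Counting packets instead of bytes in Lemma~\ref{l:opt}, $\OPT$ transmits at most $9n$ packets per completed phase. If there is such a phase, it carries at most $4n$ packets into the endless phase. In the endless phase the policy transmits every arrival. The ratio is therefore at most $13$ in packets and at most $26$ in bytes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:dedicated}]
The lower bound is Theorem~\ref{t:lower}. For the upper bound, put the packets of size at most $L_0=B/(24C\kappa)$ in one class, and classify the others by $\floor{\log\ell(p)}$. The number of classes is
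\[
O\Big(1+\min\Big\{\log L,\ \log\Big(1+\frac{CL\log k}{B}\Big)\Big\}\Big).
\]
Choose one class uniformly at random, reject all other packets, and apply Theorem~\ref{t:large} or Lemma~\ref{l:equal}. The optimum is at most the sum of the optima of the classes, so the ratio is at most $40$ times the number of classes. Use this policy or that of Theorem~\ref{t:main}, whichever has the better guarantee.
\end{proof}

\begin{corollary}
Over any family of parameters with $B\ge2L$ and $k\ge2$, dedicated cores admit a bounded randomized competitive ratio if and only if $\min\{L,\ k,\ CL(\log k)/B\}$ is bounded.
\end{corollary}

\section{Conclusion}

When many cores share a push-out buffer with $B\ge2L$, heterogeneous size and work cost a randomized online policy a factor of $\Theta(\sqrt{\log k})$ in the worst case. For dedicated cores we determined the factor, up to a constant, for all values of the parameters. A buffer of order $CL\log k$ makes the factor constant for any eligible sets, and for dedicated cores with growing $k$ and $L$ no buffer of smaller order does.

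Several questions remain. The optimal deterministic ratio for $B\ge4L$ lies between $\Omega(\sqrt{\log k})$ and $O(\log k)$. Our lower bound uses dedicated cores, so a pool in which every core can process every packet may admit a smaller ratio. Finally, our results do not cover cores on which the same packet needs different amounts of work.

\end{document}
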